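\documentclass[10pt]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}} \def\CC{\mathbb{C}} \def\EE{\mathbb{E}}
\def\PP{\mathbb{P}} \def\QQ{\mathbb{Q}}
\def\Xa{\mathcal{X}} \def\Va{\mathcal{V}} \def\Ha{\mathcal{H}}
\def\Ua{\mathcal{U}} \def\Wa{\mathcal{W}} \def\Ta{\mathcal{T}}
\def\Ka{\mathcal{K}} \def\Pa{\mathcal{P}} \def\Da{\mathcal{D}}
\def\bS{\mathbf{S}} \def\bP{\mathbf{P}} \def\bE{\mathbf{E}}
\def\bK{\mathbf{K}} \def\bM{\mathbf{M}}
\def\At{\widetilde{A}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{An Exact Riccati Representation of Anharmonic Feynman-Kac Semigroups}
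\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns linear diffusions, possibly unstable and degenerate, weighted by a potential whose Hessian lies between two given matrices. The lower matrix may be indefinite, provided its Riccati flow does not explode. We show that the covariances of all smooth cylinder observables are given exactly by one Gaussian model on a Hilbert space, whose Riccati equation has the same drift, noise and Hessian bounds. We also couple two initial conditions so that their mean-square displacement is given by a matrix Riccati exponential semigroup. At every horizon, the best bounds on the $2$-Wasserstein Lipschitz constant and on the maximal correlation, uniform in the number of interacting copies of the diffusion, are therefore the Gaussian ones.

In a second part we compute the optimal decay exponent for constant coefficients, assuming controllability and a positive definite stabilizing Riccati fixed point, taken as initial covariance. The exponent is approached by periodic Riccati equations, and it remains optimal among time-homogeneous potentials. For integrated Brownian motions in a $\kappa$-convex potential of the positions it is $(\kappa/8)^{1/4}$, whereas the harmonic value is $(\kappa/4)^{1/4}$.
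\end{abstract}

\section{Introduction}

Bishop and Del Moral \cite{BDM} proved that, under controllability and observability, the exponential semigroup of an autonomous Riccati equation is a matrix exponential up to a bounded factor. Their Floquet-type formula describes how a linear diffusion weighted by a \emph{quadratic} potential forgets its initial condition. Our purpose is to show that Riccati semigroups also govern non-quadratic potentials with bounded Hessian, with no loss in the constants. We then identify the exponent that replaces the spectral abscissa of the monodromy matrix in this larger class.

\subsection{Notation}

Let $\Xa_n=\RR^{r\times n}$, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The columns of $x\in\Xa_n$ are called copies. A matrix with $r$ columns acts on $\Xa_n$ by left multiplication. More generally, it acts on the first factor of $\RR^r\otimes\Ha$, for any real separable Hilbert space $\Ha$. Bold letters denote operators on these spaces that may mix the copies.

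We write $\Vert\cdot\Vert$ for operator norms, $A'$ for the transpose, $A^*$ for the adjoint, and $\re A=(A+A^*)/2$. Inequalities between self-adjoint operators refer to the Loewner order. The quadratic Wasserstein distance is $W_2$.

\subsection{Feynman-Kac Models and Riccati Equations}

Fix a horizon $T>0$ and an $(r\times r)$-matrix $Q\geq0$. Let $A_t,R_t,S^-_t,S^+_t$ be bounded Borel $(r\times r)$-matrix functions, the last three symmetric, with $R_t\geq0$ and $S^-_t\leq S^+_t$. For $x\in\Xa_n$, let $\PP_x$ be the law on $\Wa=C([0,T],\Xa_n)$ of
$$
dX_t=A_tX_t\,dt+R_t^{1/2}\,dB_t,\qquad X_0=x+Q^{1/2}\xi,
$$
where $B$ is a standard Brownian motion in $\Xa_n$ and $\xi$ is an independent standard Gaussian vector.

Let $\Va_n$ be the set of Borel functions $V:[0,T]\times\Xa_n\to\RR$ that are $C^2$ in space, have $V_t(0)$ and $\nabla V_t(0)$ bounded, and satisfy
\begin{equation}\label{sector}
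S_t^-\leq\nabla^2V_t(x)\leq S_t^+ .
\end{equation}
The Feynman-Kac measure and its terminal marginal are
$$
\QQ_x(dX)\ \propto\ \exp\Big(-\int_0^TV_t(X_t)\,dt\Big)\,\PP_x(dX),\qquad \pi_x:=\QQ_x\circ X_T^{-1}.
$$
These measures describe killed diffusions conditioned on survival. They also describe nonlinear filters. An observation with negative log-likelihood $v$ is included by inserting a unit time interval on which $A=R=0$ and $V=v$.

A \emph{weight} on $\RR^r\otimes\Ha$ is a strongly measurable family of self-adjoint operators with $S_t^-\leq\bS_t\leq S_t^+$. Its Riccati flow and exponential semigroup are defined, in the strong integral sense, by
\begin{equation}\label{ric}
\partial_t\bP_t=A_t\bP_t+\bP_tA_t'+R_t-\bP_t\bS_t\bP_t,\qquad
\partial_t\bE_{s,t}=(A_t-\bP_t\bS_t)\,\bE_{s,t},
\end{equation}
with $\bP_0=Q$ and $\bE_{s,s}=I$. We set $\bE_t=\bE_{0,t}$. Our standing assumption is the following.

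\medskip
\noindent\textbf{(H)}\quad\emph{The solution $\overline P_t$ of the Riccati equation with $\bS=S^-$ exists on $[0,T]$.}
\medskip

This is automatic when $S^-\geq0$, but it also admits non-convex potentials. By Lemma~\ref{lem-ric}, it ensures that $\QQ_x$ and (\ref{ric}) are well defined. When $V_t(x)=\frac12\langle x,\bS_tx\rangle$, the measure $\QQ_x$ is Gaussian and $\pi_x=\mathcal N(\bE_Tx,\bP_T)$. We denote its covariance kernel by $\bK(s,t)$.

\subsection{Some History and Stability Literature}

The stability of Riccati flows is classical \cite{Bucy}. The representation in \cite{BDM} was carried over to difference equations in \cite{DH1}, and applied to non-reversible harmonic oscillators in \cite{DH2}. Filters with linear Gaussian observations and non-Gaussian initial laws are treated in \cite{OP} and, quantitatively under detectability, in \cite{NP}. The potential is quadratic in all these works.

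Comparisons between convex and quadratic potentials go back to Brascamp and Lieb \cite{BL}. Stannat \cite{Stannat} used convexity to obtain filter stability rates for signals of gradient type; see also \cite{vH}. The closest result to ours is due to Whiteley \cite{Whiteley}. For linear signals with isotropic noise and log-concave likelihoods, he bounds the Lipschitz constant of $x\mapsto\pi_x$ in every distance $W_q$, and the bound is stable under tensor products. It is expressed through extreme eigenvalues associated with the drift and through scalar convexity constants. Our Wasserstein results concern $W_2$ only. They give the optimal bound for arbitrary matrix data, including degenerate noise and partial observations.

We use several known tools. The Langevin representation of covariances is due to Helffer and Sj\"ostrand \cite{HS}; see also \cite{NS}. Stationary couplings of Langevin dynamics appear in \cite{FS}, and the preconditioned dynamics on path space is studied in \cite{HSV}. Our frequency condition is of circle criterion type \cite{Zames}, and we combine it with exponential weights as in \cite{CT}. The fact that complexification makes such criteria sharp is familiar in robust control \cite{HP}.

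The new observation concerns the dynamics preconditioned at the midpoint of (\ref{sector}). All of its non-Gaussian effects can be absorbed into a quadratic potential that is still local in time and still satisfies (\ref{sector}).

\subsection{Gaussian Extremality}

We measure forgetting by
$$
\Lip(V):=\sup_{x\neq y}\frac{W_2(\pi_x,\pi_y)}{|x-y|},\qquad
\rho_{s,t}(V):=\sup_{x}\ \sup_{f,g}\ \mathrm{Corr}_{\QQ_x}\big(f(X_s),g(X_t)\big).
$$
The inner supremum is over functions with finite positive variance, and is zero if there are none. It equals the $L^2$ norm, on centred functions, of the transition operator of the conditioned process.

\begin{theo}[Gaussian extremality]\label{th-main}
Assume {\rm(H)}. For any $s,t\in[0,T]$ we have
\begin{align}
\sup_{n\geq1}\ \sup_{V\in\Va_n}\Lip(V)&=\sup\big\{\Vert\bE_T\Vert:\ \bS\mbox{ a weight on }\Xa_{2r}\big\},\label{ext-lip}\\
\sup_{n\geq1}\ \sup_{V\in\Va_n}\rho_{s,t}(V)&=\sup_{n\geq1}\ \sup\big\{\Vert\bK(s,s)^{-1/2}\bK(s,t)\bK(t,t)^{-1/2}\Vert:\ \bS\mbox{ a weight on }\Xa_n\big\},\label{ext-rho}
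\end{align}
with pseudo-inverses if the covariances are singular.
\end{theo}

Thus any estimate on Riccati semigroups that is uniform in the weight and in the number of copies holds, with the same constant, for all potentials satisfying (\ref{sector}). No reversibility or ellipticity is required, and $S^+-S^-$ need not be small.

Theorem~\ref{th-main} follows from two exact formulae stated in Section~\ref{sec-form}. In Section~\ref{sec-app} we evaluate the exponential rate of both suprema for constant coefficients. The proofs occupy Sections~\ref{sec-pf1} and~\ref{sec-pf2} and the Appendix.

\section{Two Riccati Semigroup Formulae}\label{sec-form}

Let $\Phi_{s,t}$ be the transition matrix of $A$. For $u=(u^0,(u_t))$ in $\Ua:=\Xa_n\times L^2([0,T],\Xa_n)$, set
$$
J_tu=(Ju)_t:=\Phi_{0,t}Q^{1/2}u^0+\int_0^t\Phi_{s,t}R_s^{1/2}u_s\,ds .
$$
We use the same notation with $\RR^r\otimes\Ha$ in place of $\Xa_n$. The adjoint $J^*$ is taken in $L^2([0,T])$, and weights act on paths pointwise in time. The covariance kernel of a weight is
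\begin{equation}\label{def-K}
\bK(s,t)=J_s\,(I+J^*\bS J)^{-1}J_t^* .
\end{equation}
This is the usual Gaussian formula on $\Xa_n$, and we take it as a definition on $\RR^r\otimes\Ha$.

\begin{theo}[Covariances]\label{th-cov}
Assume {\rm(H)}. Let $V\in\Va_n$, $x\in\Xa_n$ and $\Ha=L^2(\QQ_x)$. There exist an operator $0\leq\Ta\leq I$ on $\Ha$ and a weight $\bS$ on $\Xa_n\otimes\Ha$ with the following property. For any times $t_1,\ldots,t_l$ and any $C^1$ functions $f,g$ of $(X_{t_1},\ldots,X_{t_l})$ with bounded gradients,
\begin{equation}\label{cov}
\Cov_{\QQ_x}(f,g)=\sum_{i,j}\big\langle\Ta\nabla_if,\ \bK(t_i,t_j)\,\Ta\nabla_jg\big\rangle .
\end{equation}
In particular,
$$
\Cov_{\QQ_x}\big(f(X_s),g(X_T)\big)=\big\langle\,\bE_{s,T}\,\bP_s\,\Ta[\nabla f(X_s)],\ \Ta[\nabla g(X_T)]\,\big\rangle .
$$
\end{theo}

The pair $(\Ta,\bS)$ depends neither on the observables nor on the times. It is given explicitly in (\ref{def-S}). Every nonlinear function of $X_t$ is represented by a \emph{linear} function of the Gaussian model at the \emph{same} time $t$.

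The second formula needs only finite matrices.

\begin{theo}[Displacements]\label{th-coup}
Assume {\rm(H)}. Let $V\in\Va_n$ and $x,y\in\Xa_n$. There exist a coupling $(X,Y)$ of $(\QQ_x,\QQ_y)$, a weight $\bS$ on $\Xa_{2r}$, and $a\in\Xa_{2r}$ with $aa'=(x-y)(x-y)'$, such that
$$
\EE\big[(X_t-Y_t)(X_t-Y_t)'\big]=\gamma_t\gamma_t'\qquad\mbox{for all }t\in[0,T].
$$
Here $\gamma$ is the mean path of the Gaussian model with weight $\bS$ started from $a$. In particular, $\EE|X_T-Y_T|^2=|\bE_Ta|^2$.
\end{theo}

\section{Applications of the Riccati Form: The Optimal Exponent}\label{sec-app}

\subsection{Sharp Contraction Estimates}

In this section the coefficients are constant, and
$$
S^-=S,\qquad S^+=S+L\,C'C,\qquad C\in\RR^{m\times r},\quad 0<L\leq\infty .
$$
When $L=\infty$, the classes of potentials and weights are the unions of those with finite $L$. We assume that $(A,R^{1/2})$ is controllable and that there is $P_\infty>0$ with
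\begin{equation}\label{are}
AP_\infty+P_\infty A'+R-P_\infty SP_\infty=0\qquad\mbox{and}\qquad B:=A-P_\infty S\ \mbox{ Hurwitz}.
\end{equation}
Such a matrix exists when $S\geq0$ and $(A,S^{1/2})$ is detectable. With $Q=P_\infty$, condition (H) holds for every $T$.

Let $-b_0<0$ be the spectral abscissa of $B$, so that $b_0$ is the rate appearing in \cite{BDM}. Consider the rational matrix function
$$
G(z):=C\,(I+G_0(z)S)^{-1}G_0(z)\,C',\qquad G_0(z):=(z-A)^{-1}R\,(-z-A')^{-1}.
$$
By (\ref{factor}) below, it is holomorphic for $|\re z|<b_0$ and nonnegative on the imaginary axis. We set
\begin{equation}\label{beta}
\beta_\star:=\sup\Big\{b\in[0,b_0):\ \re G(z)+L^{-1}I\geq0\ \mbox{ whenever }|\re z|\leq b\Big\}.
\end{equation}

\begin{theo}\label{th-rate}
Assume controllability and (\ref{are}), and let $Q=P_\infty$.
\begin{enumerate}
\item[(i)] Let $\beta=0$ or $0<\beta<\beta_\star$. There is $\chi<\infty$, depending only on $(A,R,S,C,L,\beta)$, such that for all $T$, $n$ and $V\in\Va_n$,
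$$
\Lip(V)\leq\chi\,e^{-\beta T}\qquad\mbox{and, if }L<\infty,\qquad\rho_{s,t}(V)\leq\chi\,e^{-\beta|t-s|}.
$$
\item[(ii)] Let $b>\beta_\star$. There are $c>0$ and a time-periodic quadratic potential $V\in\Va_2$ such that, for all $T$,
\begin{equation}\label{lower}
\min\big(\Lip(V),\rho_{0,T}(V)\big)\geq c\,e^{-bT}.
\end{equation}
\item[(iii)] Let $b>\beta_\star$. There is $c>0$ such that, for each $T$, some time-independent potential $V\in\Va_{r+2}$, which may depend on $T$, satisfies (\ref{lower}).
\end{enumerate}
\end{theo}

When $L=\infty$, the bound on $\Lip(V)$ involves no upper bound on the Hessian. By lower semicontinuity of $W_2$, it persists for weak limits of the measures $\pi_x$, such as those obtained by penalising convex constraints on $CX_t$.

The uniformity in the initial covariance found in \cite{BDM} also extends to this setting. Point masses are included by taking $Q=0$.

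\begin{cor}\label{cor-Q}
Let $(A,R^{1/2})$ be controllable, $S\geq0$, $(A,S^{1/2})$ observable and $L<\infty$. For $0\leq\beta<\beta_\star$ and $\delta>0$ there is $\chi_\delta<\infty$ such that $\Lip(V)\leq\chi_\delta\,e^{-\beta T}$ for all $T\geq\delta$, $Q\geq0$, $n\geq1$ and $V\in\Va_n$.
\end{cor}

\subsection{Two Explicit Example Cases}

\emph{Elliptic models.} Let $R=C=I$ and $L=\infty$. Then $G(z)^{-1}=(-z-A')(z-A)+S$, so that
$$
\re\,[G(b+i\omega)^{-1}]=(i\omega-A)^*(i\omega-A)+S-b^2I .
$$
An invertible matrix has nonnegative real part if and only if its inverse does. Moreover, by (\ref{factor}), $G^{-1}$ is singular at some point with real part $-b_0$. Hence
$$
\beta_\star^2=\min_{\omega\in\RR}\ \lambda_{min}\big((i\omega-A)^*(i\omega-A)+S\big).
$$
For $S\geq0$, the number $\beta_\star$ is Eising's distance to unobservability \cite{Eising}, with the mode restricted to the imaginary axis.

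\medskip
\noindent\emph{Integrated Brownian motion.} Let
$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad R=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad C=(1\ \ 0),\quad S=\kappa\,C'C,\quad\kappa>0,\quad L=\infty .
$$
This describes $n$ particles with Brownian velocities, in a potential of their positions with Hessian at least $\kappa$. Here $G(z)=(\kappa+z^4)^{-1}$ and $\min_\omega\re(b+i\omega)^4=-8b^4$. Therefore
$$
\beta_\star=(\kappa/8)^{1/4}<(\kappa/4)^{1/4}=b_0 .
$$
Every time-independent \emph{quadratic} potential in this class has exponent at least $b_0$, as one sees by diagonalising it. By Theorem~\ref{th-rate}, the optimal uniform exponent for time-independent \emph{anharmonic} potentials is strictly smaller. It is determined by periodic Riccati equations.

\section{Proof of Theorems~\ref{th-main}, \ref{th-cov} and \ref{th-coup}}\label{sec-pf1}

\subsection{Riccati Preliminaries}

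Write $\Phi a$ for the path $\Phi_{0,t}a$. Computing $J^*$ shows that, for $h\in L^2([0,T])$, the identity $x=\Phi a-JJ^*h$ holds if and only if there is a path $\lambda$ with
\begin{equation}\label{ham}
\dot x=Ax+R\lambda,\qquad\dot\lambda=-A'\lambda+h,\qquad x_0=a+Q\lambda_0,\qquad\lambda_T=0 .
\end{equation}

\begin{lem}\label{lem-ric}
Assume {\rm(H)} and let $\bS$ be a weight.
\begin{enumerate}
\item[(a)] The flow $\bP$ exists on $[0,T]$, and $0\leq\bP_t\leq\overline P_t$.
\item[(b)] If $(x,\lambda)$ solves the differential equations in (\ref{ham}) with $h=\bS x$, then $m_t:=x_t-\bP_t\lambda_t$ satisfies $m_t=\bE_{s,t}m_s$.
\item[(c)] There is $c>0$ such that $I+J^*\bS J\geq I+J^*S^-J\geq cI$.
\item[(d)] We have $\bK(T,s)=\bE_{s,T}\bP_s$. The mean path $\gamma$ started from $a$ is the unique solution of (\ref{ham}) with $h=\bS\gamma$, and $\gamma_T=\bE_Ta$.
\end{enumerate}
\end{lem}

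\begin{proof}
Both $\bP$ and $\overline P-\bP$ solve equations $\dot Y=FY+YF^*+N$ with $N\geq0$ and $Y_0\geq0$. The respective choices of $(F,N)$ are
$$
\big(A-\tfrac12\bP\bS,\ R\big)\qquad\mbox{and}\qquad\big(A-\tfrac12(\overline P+\bP)S^-,\ \bP(\bS-S^-)\bP\big).
$$
So both remain nonnegative, which prevents explosion and proves (a). Differentiating $m$ gives (b). These arguments apply to any bounded $\bS\geq S^-$.

Let $\theta\geq0$ and suppose that $u+J^*(S^-+\theta I)Ju=0$. Then $x=Ju$ solves (\ref{ham}) with $a=0$ and $h=(S^-+\theta I)x$. By (b) we have $x_T=\lambda_T=0$, so $x=0$ and $u=0$. The operator $I+J^*(S^-+\theta I)J$ is a compact perturbation of the identity, so it is invertible for every $\theta\geq0$. It is positive for large $\theta$, and continuity gives (c).

The mean path solves $\gamma=\Phi a-JJ^*\bS\gamma$. Uniqueness follows from (c), and $\gamma_T=\bE_Ta$ follows from (b). Finally, $x=\bK(\cdot,s)v$ solves $x=JJ_s^*v-JJ^*\bS x$. This is (\ref{ham}) with $a=0$, $h=\bS x$ and a jump $-v$ of $\lambda$ at time $s$. Thus $m$ vanishes before $s$, jumps by $\bP_sv$, and ends at $x_T$. This proves (d).
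\end{proof}

\subsection{A Stationary Langevin Flow on Path Space}

Fix $V\in\Va_n$ and set
$$
S^c=\tfrac12(S^++S^-),\qquad D=\big[\tfrac12(S^+-S^-)\big]^{1/2},
$$
$$
U_t(x)=V_t(x)-V_t(0)-\langle\nabla V_t(0),x\rangle-\tfrac12\langle x,S_t^cx\rangle .
$$
Then $-D^2\leq\nabla^2U\leq D^2$. With $D^\dagger$ the pseudo-inverse, put $\eta_t=D_t^\dagger\nabla U_t$ and $\Theta_t=D_t^\dagger\nabla^2U_tD_t^\dagger$. We have
\begin{equation}\label{eta}
\nabla U=D\eta,\qquad\nabla^2U=D\Theta D,\qquad\Vert\Theta\Vert\leq1,\qquad|\eta_t(x)-\eta_t(y)|\leq|D_t(x-y)| .
\end{equation}
These functions act on paths pointwise in time. We also write $U(X)=\int_0^TU_t(X_t)\,dt$, so that $|U(X)|\leq\frac12\Vert DX\Vert_{L^2}^2$.

Define
$$
J_c=J(I+J^*S^cJ)^{-1/2},\qquad K_c=J_cJ_c^*,\qquad\gamma^x=\Phi x-K_c\big(S^c\Phi x+\nabla V(0)\big).
$$
The Feynman-Kac measure of the quadratic potential $V-U$ is Gaussian, with mean $\gamma^x$ and covariance $K_c$. The measure $\QQ_x$ has density proportional to $e^{-U}$ with respect to it. Since $S^c-D^2=S^-$, Lemma~\ref{lem-ric}(c) shows that $I-J_c^*D^2J_c$ is coercive. Hence
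\begin{equation}\label{q}
q:=\Vert DJ_c\Vert^2=\Vert DK_cD\Vert<1 .
\end{equation}

Let $(e_i)$ be an orthonormal basis of $\Ua$. Let $(\xi_i^\tau)_{\tau\in\RR}$ be independent stationary solutions of $d\xi_i=-\xi_i\,d\tau+\sqrt2\,dB_i$. Set $Z^\tau=\sum_i\xi_i^\tau J_ce_i$. By the It\^o-Nisio theorem, the series converges in $\Wa$ almost surely and in mean square. We choose a version that is measurable in $\tau$.

\begin{lem}\label{lem-flow}
The equation
\begin{equation}\label{flow}
X^\tau=\gamma^x+Z^\tau-\int_{-\infty}^\tau e^{\sigma-\tau}\,K_cD\,\eta(X^\sigma)\,d\sigma
\end{equation}
has a square integrable solution that is an adapted, shift-equivariant function of $(\xi_i)$. It is a reversible Markov process with marginal law $\QQ_x$.
\end{lem}

\begin{proof}
By (\ref{eta}), (\ref{q}) and stationarity, Picard iteration contracts by the factor $q$ in the seminorm $(\EE\Vert DX^0\Vert_{L^2}^2)^{1/2}$. Since $K_cD$ is bounded from $L^2$ to $\Wa$, the iterates converge in mean square in $\Wa$. For $\tau\geq0$,
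$$
X^\tau-\gamma^x=e^{-\tau}(X^0-\gamma^x)+(Z^\tau-e^{-\tau}Z^0)-\int_0^\tau e^{\sigma-\tau}K_cD\,\eta(X^\sigma)\,d\sigma .
$$
This equation has a Lipschitz drift, and its noise is independent of the past. So $X$ is Markov and continuous in mean square.

Let $\Pi_k$ project onto the span of $e_1,\ldots,e_k$. Define $Z_k$ and $X_k$ by replacing $J_c$ with $J_c\Pi_k$ in $Z$ and in the integral in (\ref{flow}). Compactness of $J_c^*$ gives $J_c\Pi_kJ_c^*\to K_c$ in operator norm from $L^2$ to $\Wa$. All the contraction factors are at most $q$. Hence $X_k^\tau\to X^\tau$ in mean square in $\Wa$.

We can write $X_k=\gamma^x+J_c\zeta$, where $\zeta$ is a stationary solution in $\Pi_k\Ua$ of
\begin{equation}\label{galerkin}
d\zeta=-\nabla\Psi(\zeta)\,d\tau+\sqrt2\,dB,\qquad\Psi(\zeta)=\tfrac12|\zeta|^2+U(\gamma^x+J_c\zeta).
\end{equation}
Since $1-q\leq\nabla^2\Psi\leq1+q$, this diffusion has a unique invariant law, proportional to $e^{-\Psi}$, and it is reversible. Thus the law of $X_k^0$ is that of $\gamma^x+Z_k^0$ weighted by $e^{-U}$. For $1<p<1/q$, Jensen's inequality gives
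$$
\EE\,e^{-pU(\gamma^x+Z_k^0)}\leq\EE\exp\big(\tfrac p2\Vert D(\gamma^x+Z^0)\Vert^2_{L^2}\big)<\infty,
$$
because the covariance of $DZ^0$ has norm $q$. The densities are therefore uniformly integrable, and $X^0$ has law $\QQ_x$. Reversibility passes to the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{th-cov}}

Let $\Pa_\tau$ be the transition semigroup of (\ref{flow}). It is a strongly continuous semigroup of self-adjoint contractions on $\Ha$. We define
\begin{equation}\label{def-S}
\Gamma=\int_0^\infty e^{-\tau}\Pa_\tau\,d\tau,\qquad\Ta=\Gamma^{1/2},\qquad
\bS_t=S_t^c+D_t\,\Ta\,\Theta_t(X_t)\,\Ta\,D_t .
\end{equation}
Here $\Theta_t(X_t)$ acts by multiplication on $\Xa_n\otimes\Ha=L^2(\QQ_x;\Xa_n)$. The operator $\Ta$ acts on the factor $\Ha$, so it commutes with deterministic operators. Since $0\leq\Gamma\leq I$, the operator $\Ta\Theta_t(X_t)\Ta$ is a self-adjoint contraction. Thus $\bS$ is a weight.

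For a cylinder function $f$, put
$$
\Da f=\sum_i(J_c)_{t_i}^*\nabla_if\in\Ua,\qquad H(X)=J_c^*D\,\Theta(X)\,DJ_c .
$$
Note that $\Vert H\Vert\leq q$. Write $\Pa^k$ for the semigroup of the finite dimensional diffusion (\ref{galerkin}). Integration by parts gives the usual identity
$$
\Cov(f,g)=\int_0^\infty\EE\langle\nabla f,\nabla\Pa_\tau^kg\rangle\,d\tau
$$
under its invariant law, with gradients taken in $\zeta$. Differentiating the flow yields
$$
\nabla\Pa^k_\tau g(\zeta^0)=e^{-\tau}\,\EE\big[\Upsilon_\tau\,\Pi_k\Da g(X_k^\tau)\mid\zeta^0\big],\qquad
\partial_\tau\Upsilon_\tau=-\Upsilon_\tau\,\Pi_kH(X_k^\tau)\Pi_k,\quad\Upsilon_0=I .
$$
Expand $\Upsilon$ in its Peano-Baker series, and let $\tau_1<\tau_2<\cdots$ be the points of an independent Poisson process of unit rate. We obtain
\begin{equation}\label{series}
\Cov(f,g)=\sum_{j\geq0}(-1)^j\,\EE\big\langle\Da f(X^0),\,H(X^{\tau_1})\cdots H(X^{\tau_j})\,\Da g(X^{\tau_{j+1}})\big\rangle,
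\end{equation}
at first with $(X_k,J_c\Pi_k)$ in place of $(X,J_c)$.

The $j$-th term is $O(q^j)$, uniformly in $k$. The map $X\mapsto H(X)$ is strongly continuous on $\Wa$, because $\Theta_t$ is bounded and continuous. Since $X_k^\tau\to X^\tau$ and $\Pi_k\to I$ strongly, dominated convergence proves (\ref{series}) for $X$ itself.

By the Markov property, the expectation in the $j$-th term equals
$$
\langle\Da f,\Gamma(H\Gamma)^j\Da g\rangle=\langle\Ta\Da f,(\Ta H\Ta)^j\,\Ta\Da g\rangle
$$
in $\Ua\otimes\Ha$. Summing over $j$ gives
$$
\Cov_{\QQ_x}(f,g)=\langle\Ta\Da f,(I+\Ta H\Ta)^{-1}\Ta\Da g\rangle .
$$
Finally, $\Ta H\Ta=J_c^*(\bS-S^c)J_c$, and the definition of $J_c$ implies
$$
(J_c)_s\big(I+J_c^*(\bS-S^c)J_c\big)^{-1}(J_c)_t^*=J_s(I+J^*\bS J)^{-1}J_t^*=\bK(s,t).
$$
This proves (\ref{cov}). The last assertion follows from Lemma~\ref{lem-ric}(d).\qed

\subsection{Proof of Theorem~\ref{th-coup}}

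\emph{The coupling.} Let $X^\tau$ and $Y^\tau$ solve (\ref{flow}) for $x$ and $y$, with the same noise. They are jointly stationary. Set
$$
\delta=X^0-Y^0,\qquad w=\int_{-\infty}^0e^\sigma\big[\eta(X^\sigma)-\eta(Y^\sigma)\big]\,d\sigma .
$$
Jensen's inequality, (\ref{eta}) and stationarity give, for every $t$,
\begin{equation}\label{local}
\EE|w_t|^2\leq\EE|D_t\delta_t|^2 .
\end{equation}
By (\ref{flow}), we have $\delta=\Phi(x-y)+Ju$, where $(I+J^*S^cJ)u=-J^*(S^c\Phi(x-y)+Dw)$. Equivalently, $u=-J^*(S^c\delta+Dw)$. So $\delta$ solves (\ref{ham}) with $a=x-y$ and $h=S^c\delta+Dw$.

Stack $\delta$ and $\lambda$ into a random $(2r\times n)$-matrix $z$. Then
\begin{equation}\label{z}
\dot z=\mathcal Az+\mathcal Bw,\qquad
\mathcal A=\begin{pmatrix}A&R\\S^c&-A'\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}0\\D\end{pmatrix}.
\end{equation}

\emph{Reduction to $2r$ deterministic copies.} Put $\Xi_t=\EE[z_tz_t']$ and $N_t=\EE[w_tz_t']$. Let $O_t$ be a fundamental matrix of $\mathcal A$, and set $\Xi^\epsilon=\Xi+\epsilon\,OO'>0$. Then
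$$
\dot\Xi^\epsilon=\mathcal A^\epsilon\,\Xi^\epsilon+\Xi^\epsilon(\mathcal A^\epsilon)'\qquad\mbox{with}\qquad\mathcal A^\epsilon:=\mathcal A+\mathcal BN(\Xi^\epsilon)^{-1}.
$$
Solve $\dot z^\epsilon=\mathcal A^\epsilon z^\epsilon$ from $z_0^\epsilon=(\Xi_0^\epsilon)^{1/2}$. By uniqueness, $z^\epsilon(z^\epsilon)'=\Xi^\epsilon$. The matrix $z^\epsilon$ solves (\ref{z}) with input $w^\epsilon=N(\Xi^\epsilon)^{-1}z^\epsilon$, and the Schur complement inequality gives
$$
|w_t^\epsilon|^2=\tr\big(N_t(\Xi_t^\epsilon)^{-1}N_t'\big)\leq\EE|w_t|^2 .
$$
This constraint defines a bounded closed convex subset of $L^2$. Along a sequence $\epsilon\to0$, the inputs $w^\epsilon$ converge weakly to some $\widehat w$ in this set. The paths $z^\epsilon$ then converge pointwise to a solution $\widehat z=(\gamma,\widehat\lambda)$ of (\ref{z}) with input $\widehat w$, and $\widehat z\,\widehat z\,'=\Xi$.

It follows that $\gamma_t\gamma_t'=\EE[\delta_t\delta_t']$ and $\widehat\lambda_T=0$. It also follows that $a:=\gamma_0-Q\widehat\lambda_0$ satisfies $aa'=(x-y)(x-y)'$. By (\ref{local}), we have $|\widehat w_t|\leq|D_t\gamma_t|$ for almost every $t$.

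\emph{The weight.} If two vectors of a Euclidean space satisfy $|v|\leq|u|$, then a symmetric contraction maps $u$ to $v$. Take $0$ if $v=0$. Otherwise take $|v|/|u|$ times the reflection exchanging $u/|u|$ and $v/|v|$, or times the identity if these coincide. This choice is Borel in $(u,v)$.

We obtain symmetric contractions $\widehat\Theta_t$ on $\Xa_{2r}$ with $\widehat w_t=\widehat\Theta_tD_t\gamma_t$ almost everywhere. Then $\bS=S^c+D\widehat\Theta D$ is a weight, and $\gamma$ solves (\ref{ham}) with $h=\bS\gamma$. Lemma~\ref{lem-ric}(d) concludes the proof.\qed

\subsection{Proof of Theorem~\ref{th-main}}

Quadratic potentials and linear observables show that the left-hand sides dominate the right-hand sides. Theorem~\ref{th-coup} gives $W_2(\pi_x,\pi_y)\leq\Vert\bE_T\Vert\,|x-y|$ for some weight on $\Xa_{2r}$. This proves (\ref{ext-lip}).

For (\ref{ext-rho}), it suffices by density to consider smooth compactly supported $f$ and $g$. Apply Theorem~\ref{th-cov}, and put $h_1=\Ta[\nabla f(X_s)]$ and $h_2=\Ta[\nabla g(X_t)]$. Choose increasing finite dimensional subspaces $\Ha_k\subset\Ha$, with dense union, that contain the coordinates of $h_1$ and $h_2$. Let $p_k$ be the corresponding projections. Then
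$$
\bS^k:=S^-+p_k(\bS-S^-)p_k
$$
is a weight that leaves $\Xa_n\otimes\Ha_k$ invariant. The operators $I+J^*\bS^kJ$ are uniformly coercive and converge strongly to $I+J^*\bS J$, so their inverses converge strongly as well.

By (\ref{cov}), the covariance matrix of $(f(X_s),g(X_t))$ is therefore a limit of covariance matrices of linear observables, at the times $s$ and $t$, of Gaussian models on $\Xa_n\otimes\Ha_k$. The correlation of each such pair is at most the right-hand side of (\ref{ext-rho}).\qed

\section{Proof of Theorem~\ref{th-rate} and Corollary~\ref{cor-Q}}\label{sec-pf2}

In this section $c$ denotes positive constants that do not depend on $T$ or $n$. In the upper bounds they do not depend on the weight either. Every weight can be written as $\bS_t=S+C'\Delta_tC$, where $\Delta$ is a bounded family of symmetric operators on $\RR^{m\times n}$ with $0\leq\Delta_t\leq L$.

\subsection{A Spectral Factorisation}

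By (\ref{are}), the matrix $\widehat B:=-A-RP_\infty^{-1}$ equals $P_\infty B'P_\infty^{-1}$, so it is Hurwitz. By controllability, the solution of $\widehat B\Sigma+\Sigma\widehat B'+R=0$ is positive definite. Set
$$
M=\Sigma^{-1}-P_\infty^{-1},\qquad\At=A-RM=\Sigma\widehat B'\Sigma^{-1},\qquad F(z)=(z-\At)^{-1}R^{1/2}.
$$
The matrix $\At$ has the same spectrum as $B$. Substitution gives
\begin{equation}\label{dual}
A'M+MA+S-MRM=0,\qquad\At\Sigma+\Sigma\At'+R=0 .
\end{equation}
When $h=Sx+C'w$, the change of variable $\psi=-\lambda-Mx$ turns the differential equations in (\ref{ham}) into
\begin{equation}\label{tri}
\dot x=\At x-R\psi,\qquad\dot\psi=-\At'\psi-C'w .
\end{equation}
Computing the transfer function from $w$ to $-Cx$ in both forms yields
\begin{equation}\label{factor}
G(z)=C\,F(z)F(-z)'\,C' .
\end{equation}
In particular, $G(i\omega)\geq0$ and $G(-\bar z)=G(z)^*$.

\begin{lem}\label{lem-har}
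Let $\beta=0$ or $0<\beta<\beta_\star$. For $\re z=-\beta$ and $v\in\CC^m$ we have
$$
|F(z)^*C'v|^2+|F(-z)'C'v|^2\leq c\,\big(\re v^*G(z)v+|v|^2/L\big).
$$
\end{lem}

\begin{proof}
For $\beta=0$ this follows from (\ref{factor}). Otherwise, write $z=-\beta+i\omega$ and call the right-hand bracket $\varphi(z)$. The function $\varphi$ is harmonic and nonnegative in the strip $|\re z|<\beta_\star$. Harnack's inequality gives
$$
|F(-i\omega')'C'v|^2\leq\varphi(i\omega')\leq c\,\varphi(z)\qquad\mbox{for }|\omega'-\omega|\leq1,
$$
with $c$ independent of $\omega$ and $v$.

Now $p(\zeta)=\det(\zeta-\At)\,F(\zeta)'C'v$ is a vector polynomial of degree less than $r$. By Lagrange interpolation,
$$
|p(\pm\beta-i\omega)|\leq c\max_{|\omega'-\omega|\leq1}|p(-i\omega')| .
$$
The ratios $|\det(-i\omega'-\At)/\det(\pm\beta-i\omega-\At)|$ are uniformly bounded, since $\beta<b_0$. As $F(z)^*=F(\bar z)'$, the lemma follows.
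\end{proof}

\subsection{The Upper Bounds}

\begin{prop}\label{prop-K}
Let $Q=P_\infty$ and let $\beta$ be as in Lemma~\ref{lem-har}. Every weight on $\Xa_n$ satisfies $\Vert\bK(t,s)\Vert\leq c\,e^{-\beta|t-s|}$. If $L<\infty$, it also satisfies $\bK(t,t)\geq c^{-1}I$.
\end{prop}

\begin{proof}
Define $\bK^M$ by (\ref{def-K}), with $J_T^*MJ_T$ added to $I+J^*\bS J$. For $x=Ju$, equation (\ref{dual}) gives
$$
\langle u,(I+J^*SJ+J_T^*MJ_T)u\rangle=\langle x_0,\Sigma^{-1}x_0\rangle+\int_0^T|\widetilde u_t|^2\,dt,
$$
where $\widetilde u_t=u_t+R^{1/2}Mx_t$ and $\dot x=\At x+R^{1/2}\widetilde u$. So this form is coercive and $\bK^M$ is well defined. Moreover, when $\Delta=0$, the kernel $\bK^M(t,s)$ is the covariance $\Ka(t-s)$ of the stationary Ornstein-Uhlenbeck process with coefficients $(\At,R)$. We have $\Ka(t)=e^{t\At}\Sigma=\Ka(-t)'$ for $t\geq0$, and the two-sided Laplace transform of $\Ka$ is $F(z)F(-z)'$.

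Fix $s$ and $h\in\Xa_n$. Put $x_t=\bK^M(t,s)h$ and $w_t=\Delta_tCx_t$ on $[0,T]$. The resolvent identity reads
$$
x_t=\Ka(t-s)h-\int_0^T\Ka(t-\sigma)C'w_\sigma\,d\sigma .
$$
Extend $x$ to $\RR$ by this formula, and extend $w$ by zero. On the line $z=-\beta+i\omega$, set $\widehat w(z)=\int e^{-z(t-s)}w_t\,dt$, and define $\widehat x$ in the same way. Then
$$
\widehat x=F(z)F(-z)'(h-C'\widehat w).
$$
Let $a_1$ and $a_2$ be the norms of $F(z)^*C'\widehat w$ and $F(-z)'C'\widehat w$ in $L^2(d\omega/2\pi)$.

Since $0\leq\Delta\leq L$, we have $\langle w_t,Cx_t\rangle\geq|w_t|^2/L$. Multiply by $e^{2\beta(t-s)}$ and integrate. Plancherel's theorem and Lemma~\ref{lem-har}, applied to each column, give
$$
\frac{a_1^2+a_2^2}{c}\leq\int\re\langle\widehat w,(G+L^{-1})\widehat w\rangle\,\frac{d\omega}{2\pi}
\leq\int\re\langle F(z)^*C'\widehat w,F(-z)'h\rangle\,\frac{d\omega}{2\pi}\leq c\,a_1|h| .
$$
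Hence $a_2\leq c|h|$. The function $F$ is square integrable on the lines $\re z=\pm\beta$. Fourier inversion and the Cauchy-Schwarz inequality then give $e^{\beta(t-s)}|x_t|\leq c|h|$. By symmetry, $\Vert\bK^M(t,s)\Vert\leq c\,e^{-\beta|t-s|}$.

We remove the terminal term by applying the resolvent identity twice:
\begin{equation}\label{remove}
\bK(t,s)=\bK^M(t,s)+\bK^M(t,T)\,(M+M\bP_TM)\,\bK^M(T,s).
\end{equation}
Since $0\leq\bP_T\leq P_\infty$ and $(T-t)+(T-s)\geq|t-s|$, the first assertion follows.

For the second, fix $t$ and $h$. By controllability and $Q>0$, there is $u$ with $J_tu=h$ such that $Ju$ vanishes outside $[t-1,t+1]$ and $|u|+\sup|Ju|\leq c|h|$. Indeed, we reach $h$ by steering from zero if $t\geq1$, and by choosing the initial state if $t<1$. We then steer back to zero in unit time, stopping at $T$ if necessary. When $L<\infty$, it follows that
$$
|h|^4=\langle u,J_t^*h\rangle^2\leq\langle u,(I+J^*\bS J)u\rangle\,\langle h,\bK(t,t)h\rangle\leq c\,|h|^2\,\langle h,\bK(t,t)h\rangle .
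$$
This proves the proposition.
\end{proof}

Since $\bE_T=\bK(T,0)P_\infty^{-1}$, Theorem~\ref{th-rate}(i) follows from Proposition~\ref{prop-K} and Theorem~\ref{th-main}.

\begin{proof}[Proof of Corollary~\ref{cor-Q}]
Fix a weight, and write $\bE_T(Q)$ to display the initial covariance. Let $\langle x_0,\bM x_0\rangle$ be the minimum of $\int_0^T(|u|^2+\langle x,\bS x\rangle)\,dt$ subject to $\dot x=Ax+R^{1/2}u$. For $T\geq\delta$ we have $c_\delta^{-1}I\leq\bM\leq cI$. The lower bound comes from observability, and the upper bound from controllability and $L<\infty$.

The optimality system of this convex problem is (\ref{ham}), with $h=\bS x$ and $x_0$ prescribed, and $\lambda_0=-\bM x_0$. Lemma~\ref{lem-ric}(b) gives $x_T=\bE_T(Q)(I+Q\bM)x_0$ for every $Q$. We obtain the following time-varying form of the factorisation in \cite{BDM}:
$$
\bE_T(Q)=\bE_T(P_\infty)\,(\bM^{-1}+P_\infty)\,(\bM^{-1}+Q)^{-1}.
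$$
The last factor has norm at most $\Vert\bM\Vert$. Proposition~\ref{prop-K} and (\ref{ext-lip}) give the result.
\end{proof}

\subsection{The Periodic Extremal Models}\label{sec-per}

We prove Theorem~\ref{th-rate}(ii). For a quadratic potential we have $\Lip(V)=\Vert\bE_T\Vert$. Also $\rho_{0,T}(V)\geq c\Vert\bE_T\Vert$, because $\bK(T,0)=\bE_TP_\infty$ and the variances are bounded by Proposition~\ref{prop-K}. So it suffices to bound $\Vert\bE_T\Vert$ from below.

If $\beta_\star=b_0$, take $\bS=S$, for which $\bE_T=e^{TB}$. This also proves (iii) in that case.

Suppose now that $\beta_\star<b_0$. We may assume $b<b_0$. By (\ref{beta}) and the properties of $G$ noted after (\ref{factor}), there are $z$ and $v$ with
$$
-b\leq\re z<0\qquad\mbox{and}\qquad\re v^*G(z)v+|v|^2/L<0 .
$$
Identify $\CC^r$ with $\Xa_2$, equipped with the real inner product. The paths
$$
w_t=e^{zt}v,\qquad\psi_t=(-z-\At')^{-1}C'w_t,\qquad x_t=-(z-\At)^{-1}R\psi_t
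$$
solve (\ref{tri}), and $Cx_t=-G(z)w_t$. Thus $\langle w_t,Cx_t\rangle>|w_t|^2/L$, and in particular $x_0\neq0$. The real rank-one operator
$$
\Delta_t:=\frac{\langle w_t,\cdot\,\rangle\,w_t}{\langle w_t,Cx_t\rangle}
$$
is nonnegative, smooth and periodic in $t$. Its norm is a constant $L_0\in(0,L)$, and $\Delta_tCx_t=w_t$.

Take $\bS=S+C'\Delta C$, and let $m=x-\bP\lambda$ with $\lambda=-Mx-\psi$. By (\ref{tri}), the function $\langle x_t,\psi_t\rangle$ is decreasing. It tends to zero, so it is nonnegative. Proposition~\ref{prop-K}, applied with $L_0$, shows that $\bP_T^{-1}$ is bounded uniformly in $T$. Since $\bP_T^{-1}+M\geq\Sigma^{-1}$, we have
$$
\langle x_T,\bP_T^{-1}m_T\rangle=\langle x_T,(\bP_T^{-1}+M)x_T\rangle+\langle x_T,\psi_T\rangle\geq|x_T|^2/\Vert\Sigma\Vert .
$$
Hence $|\bE_Tm_0|=|m_T|\geq c|x_T|\geq c\,e^{-bT}|x_0|$. This proves (ii).\qed

\appendix
\section{Appendix: Proof of Theorem~\ref{th-rate}(iii)}

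We may assume $\beta_\star<b_0$, so that $C\neq0$. We keep $\Delta$ and $L_0$ from Section~\ref{sec-per}. The idea is to use $r$ further copies, started far from the origin, as a clock.

\emph{The clock.} By (\ref{remove}), the Gaussian model with weight $S$ started from $x^\circ=P_\infty\Sigma^{-1}\in\Xa_r$ has mean output
$$
C\,\bK(t,0)P_\infty^{-1}x^\circ=C_t\,e^{t\At},\qquad
C_t:=C\big[I+\Sigma e^{(T-t)\At'}(M+MP_\infty M)e^{(T-t)\At}\big].
$$
For $T_0$ large and independent of $T$, both $C_t-C$ and $\dot C_t$ are as small as we wish on $[0,T_1]$, where $T_1=T-T_0$. Since $\At$ is Hurwitz, the smallest singular value of $e^{h\At}-I$ is at least $c\min(h,1)$ for $h>0$. Therefore
$$
|C_{t+h}e^{h\At}-C_t|\geq c\min(h,1)\qquad\mbox{for }0\leq t<t+h\leq T_1 .
$$
So the mean output is a smooth embedding of $[0,T_1]$. We may assume $T_1>0$, since bounded horizons are covered by $\bS=S$.

Fix $T$. For small $\epsilon\in(0,\min(1,L_0))$, the mean output $p_t$ of the model with weight $S+\epsilon\,C'C$ is still an embedding of $[0,T_1]$. Choose a smooth compactly supported function $\theta$ on $\RR^{m\times r}$ with $\theta(p_t)=t$ on that interval.

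\emph{The potential.} Let $\vartheta:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. On $\RR^{m\times r}\times\RR^{m\times2}$, set
$$
v(p,y)=\frac\epsilon2|p|^2+\frac{L_0}4|y|^2+\frac{1-\epsilon}2\,\vartheta\Big(\frac{\log|y|}\ell\Big)\Big\langle y,\Big(\Delta_{\theta(p)}-\frac{L_0}2\Big)y\Big\rangle .
$$
The last term is supported in $|y|\leq e^{-\ell}$. The first two derivatives of its cutoff are $O(\ell^{-1}|y|^{-1})$ and $O(\ell^{-1}|y|^{-2})$. Up to a uniform error $O(1/\ell)$, the Hessian of $v$ is therefore block diagonal. One block is $\epsilon I$, and the other lies between $\epsilon L_0/2$ and $(1-\epsilon/2)L_0$. Fix $\ell$ so large that $0\leq\nabla^2v\leq L_0$.

For $x=(x^{(1)},x^{(2)})\in\Xa_r\times\Xa_2$ and $k\geq1$, the time-independent potential
$$
V^k(x)=\tfrac12\langle x,Sx\rangle+k^2\,v\big(Cx^{(1)}/k,\,Cx^{(2)}/k\big)
$$
belongs to $\Va_{r+2}$.

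\emph{The limit.} Start the first block from $kx^\circ$ and the second from any fixed point. Use as reference the product Gaussian model with weights $S+\epsilon\,C'C$ and $S$. Under it, $CX^{(1)}/k\to p$ uniformly. The remaining part of the potential is nonnegative and converges to
$$
\tfrac12\langle CX_t^{(2)},\Delta_t^\epsilon\,CX_t^{(2)}\rangle,\qquad\Delta_t^\epsilon:=(1-\epsilon)\Delta_{\theta(p_t)}+\epsilon L_0/2 .
$$
By dominated convergence, the means and covariances of $X^{(2)}$ converge to those of the Gaussian model with weight $S+C'\Delta^\epsilon C$. Write $\bE^\epsilon$ for its semigroup. Since $W_2$ dominates the distance between means, we obtain
$$
\liminf_{k\to\infty}\ \min\big(\Lip(V^k),\rho_{0,T}(V^k)\big)\geq c\,\Vert\bE_T^\epsilon\Vert\geq c'\,\Vert\bE_{T_1}^\epsilon\Vert .
$$
The last inequality holds because the generator of $\bE^\epsilon$ is uniformly bounded and $T-T_1=T_0$. The constants do not depend on $T$ or $\epsilon$.

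As $\epsilon\to0$, we have $\Delta^\epsilon\to\Delta$ uniformly on $[0,T_1]$. By Section~\ref{sec-per}, the right-hand side is then at least $c\,e^{-bT}$ for small $\epsilon$. Taking $k$ large completes the proof.\qed

\end{document}
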